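# A NEAR-QUADRATIC DIMENSION BARRIER FOR LIFTED CONVEX DATA DETECTION IN MIMO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much can be gained by tightening the relaxation in convex data detection for large multiple-input multiple-output (MIMO) systems. A vector of $n$ symbols is observed through $m$ i.i.d. complex Gaussian measurements. Abbasi, Salehi and Hassibi located the high-SNR phase transition of the convex hull relaxation at $m/n=3/4-1/N$ for $N$-PSK and at $1-1/N$ for $N^2$-QAM. We consider channel-independent relaxations with any number of auxiliary variables and polynomially many *arbitrary* convex constraints, each of dimension at most $cn^2/\log^4 n$. We prove that none of them lowers the threshold. Below it, at high SNR and with high probability, the relaxed problem has a minimizer that fits the data exactly and gets a constant fraction of the symbols wrong. This holds for every non-collinear finite constellation whose distribution has a rotational symmetry. The dimension bound is sharp up to the logarithmic factor, since one (intractable) constraint of dimension $O(n^2)$ brings the threshold to zero. The main tool is a new Gaussian width estimate, with optimal exponent $1/4$, for the nonnegative functions in a finite-dimensional space.

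## 1. INTRODUCTION

We consider the detection of $\mathbf x_0\in\mathcal D^n$ from $\mathbf y=\mathbf A\mathbf x_0+\mathbf z\in\mathbb C^m$, where $\mathcal D\subset\mathbb C$ is a finite constellation and $\mathbf A$ is a known Gaussian channel. A common substitute for Maximum Likelihood (ML) detection solves least squares over a convex set and then rounds. Its error rate is known precisely for real constellations [2]. Abbasi, Salehi and Hassibi [1] treated complex ones and showed that the choice of the set matters. For $N$-PSK, shrinking the disc to the convex hull moves the phase transition from $m/n=3/4$ to $3/4-1/N$.

The convex hull is the tightest relaxation of one symbol, but tightening need not stop there. One can introduce variables for products of symbols, or for any other functions of $\mathbf x$, and constrain them jointly. Lift-and-project methods [4] and semidefinite detectors [5] do this. There is room for a gain, since message passing recovers binary signals slightly below the threshold of the box relaxation [3].

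Existing lower bounds do not say how large such a relaxation must be. Celentano and Montanari [6] bound the error of symmetric convex penalties on $\mathbf x$, where the data term is not lifted. The bounds of [7, 8] concern worst-case instances of linear and semidefinite programs, and those of [11] concern exact representations of cones. Closest in technique are Fawzi [9] and Song and Parrilo [10]. They show that the semidefinite cone cannot be approximated with few linear inequalities, or with few small semidefinite blocks. Both results are specific to those types of constraint.

Our main result is a lower bound that holds all the way up to the convex hull threshold and makes no assumption on the type of the constraints. Only their number and dimension matter. With polynomially many channel-independent constraints, one of them must have dimension $\Omega(n^2/\log^4n)$ before the threshold can drop at all, whereas dimension $O(n^2)$ already gives ML performance.

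For a general constraint of dimension $b$, the hypercontractive estimate used in [9, 10, 12] loses a factor $\sqrt b$, which would stop our argument near $b=n$. We replace this factor by the optimal $b^{1/4}$. As a by-product, the Gaussian width bound of [10] extends from semidefinite blocks to all convex sets of the same dimension.

## 2. PROBLEM SETUP

**Notations** We identify $\mathbb C^n$ with $\mathbb R^{2n}$ and regard complex matrices as real matrices with $2\times2$ blocks $M_{il}$. We write $\operatorname{diag}M$ for the block-diagonal part of $M$, and $\operatorname{off}M=M-\operatorname{diag}M$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The Gaussian width of a subset $K$ of a Euclidean space is $w(K)=\mathbb E\sup_{a\in K}\langle g,a\rangle$, with $g$ standard Gaussian in that space. "W.h.p." means with probability tending to one. The constants $c,C>0$ do not depend on $n$ or on the relaxation.

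**Setup** The entries of $\mathbf A$, $\mathbf z$ and $\mathbf x_0$ are independent, with laws $\mathcal N_{\mathbb C}(0,1/n)$, $\mathcal N_{\mathbb C}(0,\sigma^2)$ and $p_X$. The support of $p_X$ is $\mathcal D$. We let $m/n\to\delta$.

**Relaxations** A *lifted relaxation of size $(R,b)$* consists of maps $\phi_1,\dots,\phi_R:\mathcal D^n\to\mathbb R^b$ and convex sets $\mathbf S_r\supseteq\phi_r(\mathcal D^n)$. They are arbitrary, but are fixed before $\mathbf A$ and $\mathbf y$ are seen. A signed measure $\mu$ on $\mathcal D^n$ of total mass one is *feasible* if
$$\mu(\phi_r):=\sum_{\mathbf x}\mu(\mathbf x)\phi_r(\mathbf x)\in\mathbf S_r,\qquad r=1,\dots,R. \tag{1}$$
Its mean and covariance are $\mathbf x_\mu=\mu(\mathbf x)$ and $\Sigma_\mu=\mu(\mathbf x\mathbf x^T)-\mathbf x_\mu\mathbf x_\mu^T$.

This definition accounts for auxiliary variables. Suppose a program has variables $u$, any number of affine equations, and constraints $L_ru\in\mathbf S_r$ with $L_r$ linear. Suppose each $\mathbf x\in\mathcal D^n$ has a feasible lift $u(\mathbf x)$ whose coordinates include $\mathbf x$ and $\mathbf x\mathbf x^T$. With $\phi_r=L_ru(\cdot)$, every feasible $\mu$ gives the feasible point $\mu(u)$ of that program.

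**Estimator** The lifted decoder minimizes, over feasible $\mu$, the convex function
$$\mathcal L(\mu)=\max\big\{\|\mathbf y-\mathbf A\mathbf x_\mu\|^2,\ \mu(\|\mathbf y-\mathbf A\mathbf x\|^2)\big\}=\|\mathbf y-\mathbf A\mathbf x_\mu\|^2+[\operatorname{tr}\mathbf A\Sigma_\mu\mathbf A^T]_+ . \tag{2}$$
It then rounds each entry of $\mathbf x_\mu$ to a nearest point of $\mathcal D$. The decoder of [1] is the case $\phi_i(\mathbf x)=x_i$, of size $(n,2)$. There $\operatorname{off}\Sigma_\mu$ is free, so the last term of (2) can be made zero.

**Symbol error rate** We write $SER(\mu)$ for the fraction of entries of $\mathbf x_\mu$ that are rounded to a wrong symbol. As usual for phase transitions of convex programs, recovery requires every minimizer to be accurate.

**Assumptions** The set $\mathcal D$ is not contained in a line, and $p_X$ is invariant under multiplication by some root of unity $\omega\ne1$. Let $T_a$ be the tangent cone of $\operatorname{Conv}(\mathcal D)$ at $a$, and let $\mathcal P_{T_a}$ be the projection onto it. Define
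$$\delta^*=\tfrac12\,\mathbb E\|\mathcal P_{T_X}(g)\|^2<1,\qquad X\sim p_X,\quad g\sim\mathcal N(0,I_2). \tag{3}$$

### 2.1. Modulations

For a wedge $T$ of angle $\theta\le\pi$ we have $\mathbb E\|\mathcal P_T(g)\|^2=1/2+\theta/\pi$. With equally likely symbols, (3) therefore gives $\delta^*=3/4-1/N$ for $N$-PSK with $N\ge3$, and $\delta^*=1-1/N$ for $N^2$-QAM. Both modulations satisfy our assumptions. These are the values found in [1] for the convex hull.

## 3. MAIN RESULT

**Theorem 3.1.** *(Dimension barrier) Let $p_X$ satisfy the assumptions of Section 2, and fix $0<\delta<\delta^*$. There is $c=c(\delta,p_X)>0$ with the following property. Let $0\le\sigma\le c$, and consider any sequence of lifted relaxations whose sizes satisfy*
$$k^2(\sqrt b+k)\le cn,\qquad k:=\log(nbR). \tag{4}$$
*Then w.h.p. there is a feasible $\mu$ with*
$$\mathbf A\mathbf x_\mu=\mathbf y,\qquad \mathbf A\Sigma_\mu=0,\qquad SER(\mu)\ge c. \tag{5}$$
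*In particular $\mathcal L(\mu)=0$, so $\mu$ is a minimizer of (2).*

For polynomial $R$, condition (4) allows $b=c'n^2/\log^4n$. For $b\le n^{2-\gamma}$, it allows $\log R=c'n^{\min(\gamma/4,\,1/3)}$. The following elementary example shows that the exponent $2$ cannot be raised.

**Proposition 3.2.** *(One quadratic-size constraint) Let $R=1$, $\phi_1(\mathbf x)=(\mathbf x,\mathbf x\mathbf x^T)$ and $\mathbf S_1=\operatorname{Conv}\phi_1(\mathcal D^n)$, so that $b=2n^2+3n$. For every $\delta>0$ and $\sigma\ge0$, w.h.p. every minimizer of (2) has $SER\le C(\delta,\mathcal D)\,\sigma^2$.*

**Remark 1.** (Scope) By (5), it does not help to change the loss applied to the residual, or to add the linearized equations $(\mathbf A\mathbf x-\mathbf y)\mathbf x^T=0$. The theorem does not cover other constraints chosen after seeing $\mathbf A$, such as cutting planes or products of the channel equations with higher-degree monomials. Nor does it cover additional penalties or tie-breaking rules. The full semidefinite relaxation has $b=\Theta(n^2)$ and lies just outside (4). We do not know whether the factor $\log^4n$ is needed.

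The exponent in (4) comes from the following estimate.

**Theorem 3.3.** *(Width of nonnegative functions) Let $\xi\sim\mathcal N(0,I_d)$. Let $F$ be a nonempty set of measurable functions on $\mathbb R^d$ whose span has dimension at most $b$. Suppose that $0\le f\le e^k$ and $\mathbb Ef(\xi)\le1$ for all $f\in F$, where $k\ge2+\log(bd)$. Put $\hat f=\mathbb E[f(\xi)(\xi\xi^T-I)]$. Then, for an absolute constant $C$,*
$$\sup_{f\in F}\|\hat f\|_F\le Ck,\qquad w(\{\hat f:f\in F\})\le Ck\,b^{1/4}. \tag{6}$$

The first bound is the known level-two inequality [9, 12]. The second is new. It is a one-sided relative of Pisier's $K$-convexity bound [13]. It also resembles the fact that estimating an operator norm takes quadratically many linear measurements [14].

The exponent $1/4$ is optimal. The functions $\langle a,\xi\rangle^2\,1_{\{\|\xi\|^2\le4d\}}$ with $\|a\|=1$ have $b\le d^2$ and $k=O(\log d)$, and their width is of order $\sqrt d$.

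### 3.1. PSK and QAM Constellations

By Theorem 3.1, the thresholds $3/4-1/N$ and $1-1/N$ cannot be lowered by adding all of the following at once, provided they are chosen independently of the channel:

- $cn^{1/3}/\log n$ rounds of the Sherali–Adams hierarchy for $\mathcal D^n$;
- polynomially many valid semidefinite constraints of order $cn/\log^2n$, whose entries are arbitrary functions of $\mathbf x$;
- the exact convex hull of $(\mathbf x_I,\mathbf x_I\mathbf x_I^T)$ for polynomially many groups $I$ of $cn/\log^2n$ users.

Optimizing over a single set of the last kind is already as hard as ML detection for that group. For PSK, the $n/N$ antennas saved in [1] by passing from the disc to the polygon are thus, to leading order, all that such tightening can save.

### 3.2. Approximations of the Semidefinite Cone

The set $\mathcal S_d$ of $d\times d$ positive semidefinite matrices with unit trace has Gaussian width of order $\sqrt d$.

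**Corollary 3.4.** *Let $d\ge2$. Let $\mathcal Q\supseteq\mathcal S_d$ be a linear image of a set defined by affine equations and $R$ constraints $L_ru\in\mathbf S_r$, with $L_r$ linear and $\mathbf S_r\subseteq\mathbb R^b$ convex. With $k=\log(dbR)$,*
$$w(\mathcal Q)\ge \frac{c\,d}{k\,(b^{1/4}+\sqrt k)}.$$

For $b=\ell^2$, approximating the width within a constant factor therefore requires $k\ge c\min(d^{1/3},\sqrt{d/\ell})$. Song and Parrilo [10, Theorem 3] obtained this rate when every $\mathbf S_r$ is the $\ell\times\ell$ semidefinite cone.

## 4. PROOFS

We first prove Theorem 3.3. We then construct a wrong mean that fits the data, and a covariance in the null space of $\mathbf A$. This covariance need not be positive semidefinite. The last step shows that constraints satisfying (4) cannot detect this.

We use four standard facts.

**(F1)** *Hypercontractivity* [15]. Let $q\ge2$. A Hilbert-space-valued polynomial $u$ of degree $j$ in standard Gaussians satisfies $\|u\|_{L^q}\le q^{j/2}\|u\|_{L^2}$. For independent uniform variables on a fixed finite set, a sum of functions of at most two variables satisfies $\|u\|_{L^q}\le Cq\|u\|_{L^2}$.

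**(F2)** *Gaussian series* [16]. Let $M$ be a centered Gaussian $d_1\times d_2$ matrix with $\|\mathbb EMM^T\|,\|\mathbb EM^TM\|\le v^2$. Then $\mathbb P(\|M\|\ge t)\le(d_1+d_2)e^{-t^2/2v^2}$ and $\mathbb E\|M\|\le v\sqrt{2\log(d_1+d_2)}$.

**(F3)** *Talagrand's comparison* [17]. Call a centered random vector $\Gamma$ $\eta$-subgaussian if $\|\langle\Gamma,a\rangle\|_{\psi_2}\le\eta\|a\|$ for all $a$. For such $\Gamma$ and bounded $K\ni0$, with probability at least $1-2e^{-t^2}$,
$$\sup_{a\in K}|\langle\Gamma,a\rangle|\le C\eta\Big(w(K)+t\sup_{a\in K}\|a\|\Big).$$

**(F4)** *Gordon's inequality* [18]. If $G,g,h$ have independent standard normal entries and $u,v$ range over compact sets, then
$$\mathbb P\big(\min_u\max_vu^TGv<0\big)\le2\,\mathbb P\big(\min_u\max_v\ \|v\|g^Tu+\|u\|h^Tv\le0\big).$$

### 4.1. The width estimate

*Proof of Theorem 3.3.* Each $f\in F$ has $\|f\|_{L^{k/(k-1)}}\le e$. Hence, for every random variable $U$,
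$$|\mathbb E[fU]|\le e\|U\|_{L^k}. \tag{7}$$
Together with (F1), this gives $\|\hat f\|_F\le Ck$. Write $w_0<\infty$ for the width in (6), and put $\rho=b^{1/4}$.

**Step 1: splitting.** Let $(Y_\alpha)$ be an orthonormal basis of the span of the matrices $\hat f$. Then $w_0=\mathbb E\sup_f\langle\sum g_\alpha Y_\alpha,\hat f\rangle$ with $g$ standard Gaussian.

The matrix $\sum Y_\alpha^2$ has trace at most $b$. Let $\Pi_1$ project onto its eigenvectors with eigenvalue above $\rho^2$, and let $\Pi_0=I-\Pi_1$. Then $\operatorname{rank}\Pi_1\le\rho^2$. Fix $(\Pi,\Pi')$ among $(\Pi_0,\Pi_0)$, $(\Pi_0,\Pi_1)$, $(\Pi_1,\Pi_1)$, and set
$$Z_\alpha=\Pi Y_\alpha\Pi',\qquad Z=\sum g_\alpha Z_\alpha,\qquad w_1=\mathbb E\sup_f\langle Z,\hat f\rangle .$$
Since $\hat f$ is symmetric, $w_0$ is at most four times the largest of the three values of $w_1$. For all vectors $a$ and matrices $B$,
$$\Big\|\sum a_\alpha Z_\alpha\Big\|_F\le\|a\|,\qquad\sum\langle Z_\alpha,B\rangle^2\le\|B\|_F^2,\qquad\Big\|\sum Z_\alpha Z_\alpha^T\Big\|\le\rho^2. \tag{8}$$
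The first two bounds follow from orthonormality. If $\Pi=\Pi_0$, the third follows from the definition of $\Pi_0$. If $\Pi'=\Pi_1$, it follows from $\sum_\alpha\|\Pi_1Y_\alpha u\|^2\le\|u\|^2\operatorname{rank}\Pi_1$, which is Bessel's inequality. In particular, the matrices $\Pi Y_\alpha\Pi$ also satisfy (8).

**Step 2: a coupling of $g$ and $\xi$.** Let $u,v'$ be standard Gaussian vectors in $\mathbb R^d$, independent of each other and of $g$. Let $M=M(u)$ have columns $Z_\alpha u$. By (8) and (F2), the indicator $\chi$ of the event $\{\|M\|\le4\rho\sqrt k\}$ vanishes with probability at most $e^{-7k}$. Put
$$\theta=\frac1{16\rho k},\qquad L=\theta\chi M,\qquad v=Lg+(I-LL^T)^{1/2}v',\qquad \xi=\frac{u+v}{\sqrt2}.$$
Here $\|L\|\le1$. The vectors $u$ and $v$ are independent standard Gaussians, so $\xi$ is standard Gaussian. The function
$$\Phi_f(g)=\mathbb E[f(\xi)\mid g]$$
is linear in $f$. For $f\in F$ it is nonnegative and has mean at most one. We expand it in Hermite polynomials.

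Define tensors $\mathrm{He}_j$ by $e^{\langle t,g\rangle-\|t\|^2/2}=\sum_j\langle t^{\otimes j},\mathrm{He}_j(g)\rangle/\sqrt{j!}$. Then $\mathbb E\langle a,\mathrm{He}_j(g)\rangle^2=\|a\|^2$ for symmetric $a$. Given $(u,v)$, the vector $g$ has law $\mathcal N(L^Tv,I-L^TL)$. The generating function therefore gives $\Phi_f=\sum_j\langle\mathsf T_jf,\mathrm{He}_j(g)\rangle$, where for symmetric $a$
$$\langle \mathsf T_jf,a\rangle=\theta^j\,\mathbb E\big[f(\xi)\,\chi\,\langle M^{\otimes j}a,\mathrm{He}_j(v)\rangle\big]. \tag{9}$$
Any linear map $\mathsf T$ from the span of $F$ to symmetric $j$-tensors has rank at most $b$. Projecting $\mathrm{He}_j(g)$ onto its range gives
$$\mathbb E\sup_f|\langle \mathsf Tf,\mathrm{He}_j(g)\rangle|\le\rho^2\sup_f\|\mathsf Tf\|. \tag{10}$$

**Step 3: the terms of the expansion.** The map $\mathcal Ma=\sum a_{\alpha\beta}Z_\alpha Z_\beta^T$ has norm at most $\rho$, because by (8)
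$$\sum_{\alpha,\beta}\langle B,Z_\alpha Z_\beta^T\rangle^2\le\sum_\beta\|BZ_\beta\|_F^2\le\rho^2\|B\|_F^2 .$$
Now use Wick's formula in $u$, together with the first bound in (8).

- The tensor $M^{\otimes2}a$ equals $\mathcal Ma$ plus a quadratic term of $L^2$ norm at most $\sqrt2\|a\|$.
- The tensor $M^{\otimes3}a$ is a cubic term of $L^2$ norm at most $\sqrt6\|a\|$, plus three linear terms. Each linear term applies $\mathcal M$ to two of the three indices, so its norm is at most $\rho\|a\|$.

Thus $\|M^{\otimes3}a\|_{L^2}\le6\rho\|a\|$ for every 3-tensor $a$.

Let $j\ge3$. In (9), apply (7) and then (F1) in $v$. Bound $j-3$ of the factors $M$ by $4\rho\sqrt k$, and apply (F1) in $u$ to the other three. This gives
$$\|\mathsf T_jf\|\le e\,\theta^jk^{j/2}(4\rho\sqrt k)^{j-3}k^{3/2}\,6\rho\le e\,4^{-j}\rho^{-2}.$$
By (10), the expected suprema of these terms have a bounded sum.

Let $j\in\{1,2\}$. By Cauchy–Schwarz, deleting $\chi$ from (9) changes $\mathsf T_jf$ by at most $Ce^{k}e^{-7k/2}$. By (10), this costs $O(1)$. For $j=2$, replacing $M^{\otimes2}a$ by $\mathcal Ma$ then removes a polynomial of degree four in $(u,v)$. By (7), (F1) and (10), this costs at most $C\rho^2\theta^2k^2=O(1)$.

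The two remaining terms are explicit, because
$$\mathbb E[vu^T\mid\xi]=\mathbb E[vv^T-I\mid\xi]=\tfrac12(\xi\xi^T-I).$$
We obtain, almost surely for all $f\in F$,
$$0\le\Phi_f(g)\le1+\frac\theta2\langle Z,\hat f\rangle+\frac{\theta^2}4\langle ZZ^T-\mathbb EZZ^T,\hat f\rangle+\mathcal R(g),$$
where $\mathbb E\mathcal R\le C$. Since $-Z$ has the same law as $Z$,
$$w_1\le\frac C\theta+\frac\theta2\,w_2,\qquad w_2:=\mathbb E\sup_f\langle ZZ^T-\mathbb EZZ^T,\hat f\rangle. \tag{11}$$

**Step 4: absorbing $w_2$.** Let $Z'$ be an independent copy of $Z$. By Jensen's inequality, we may replace $\mathbb EZZ^T$ by $Z'Z'^T$. Changing variables to $(Z\pm Z')/\sqrt2$ gives
$$w_2\le2\,\mathbb E\sup_f\langle Z'Z^T,\hat f\rangle=2\,\mathbb E\sup_f\langle Z',\mathcal Z a(f)\rangle .$$
Here $\hat f=\sum a_\alpha(f)Y_\alpha$ and $\mathcal Za=\sum a_\alpha\Pi Y_\alpha\Pi Z$. Conditionally on $Z$, the Sudakov–Fernique inequality and (8) bound the last expected supremum by $\|\mathcal Z\|w_0$.

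The operator $\mathcal Z$ is a centered Gaussian matrix of size at most $d^2\times b$. By (8),
$$\mathbb E\|\mathcal Za\|_F^2\le\rho^2\|a\|^2,\qquad \mathbb E\|\mathcal Z^TB\|^2\le\sum_\alpha\|\Pi Y_\alpha\Pi B\|_F^2\le\rho^2\|B\|_F^2 .$$
So (F2) gives $\mathbb E\|\mathcal Z\|\le2\rho\sqrt k$, and $w_2\le4\rho\sqrt k\,w_0$. Now (11) yields $w_1\le C\rho k+w_0/8$. Hence $w_0\le4C\rho k+w_0/2$, which proves (6). ∎

A truncation, similar to those in [9, 10], removes the boundedness assumption.

**Lemma 4.1.** *Let $\xi\sim\mathcal N(0,I_d)$ with $d\le2n$. Let $X_1,\dots,X_R$ be linear spaces of integrable functions of $\xi$, each of dimension at most $b+1$, and let $k=\log(nbR)$. There are an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le n^{-12}$ and sets $K_r\ni0$ of symmetric matrices with the following properties. Each $K_r$ spans at most $b+1$ dimensions, has radius at most $Ck$, and has width at most $Ckb^{1/4}$. For every traceless symmetric $\Theta$ and every nonnegative $f\in X_r$,*
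$$|\mathbb E[f\,1_{\mathcal G}\,\xi^T\Theta\xi]|\le\mathbb Ef\cdot\sup_{B\in K_r}|\langle\Theta,B\rangle|. \tag{12}$$

*Proof.* Take an Auerbach basis of $X_r$ in $L^1$, and let $\Psi_r$ be the sum of the absolute values of its elements. Then $\mathbb E\Psi_r\le b+1$, and $|f|\le\Psi_r\,\mathbb E|f|$ for $f\in X_r$. Let $\mathcal G=\{\max_r\Psi_r\le R(b+1)n^{12}\}$. Markov's inequality bounds $\mathbb P(\mathcal G^c)$. Apply Theorem 3.3, with $Ck$ in place of $k$, to $\{f1_{\mathcal G}:f\in X_r,\ f\ge0,\ \mathbb Ef\le1\}$. ∎

### 4.2. A wrong mean that fits the data

From now on $\delta<\delta^*$. W.h.p. the singular values of $\mathbf A$ lie in $[c,3]$. Choose $a_i\in\mathcal D\setminus\{x_{0,i}\}$ by a fixed rule. For $p\in(0,1/4)$, let
$$V=\big\{(1-2p)\mathbf x:\ \mathbf x\in\operatorname{Conv}(\mathcal D)^n,\ x_i=a_i\text{ for }i\le pn\big\}.$$

**Lemma 4.2.** *For every sufficiently small $p>0$, $\min_{\mathbf x\in V}\|\mathbf A(\mathbf x-\mathbf x_0)\|/\sqrt n\to0$ in probability.*

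*Proof.* First replace $\mathbf A$ by a real $2m\times2n$ matrix $\mathbf B$ with i.i.d. $\mathcal N(0,1/2n)$ entries. Apply (F4) with $u$ on the unit sphere and $v\in V-\mathbf x_0$. By separation, $0\in\mathbf B(V-\mathbf x_0)$ w.h.p., provided that w.h.p. some $v\in V-\mathbf x_0$ has $h^Tv>\|g\|\|v\|$.

Let $v_i^0=\mathcal P_{\operatorname{Conv}(\mathcal D)}(x_{0,i}+th_i)-x_{0,i}$. As $t\to0$, we have $v_i^0/t\to\mathcal P_{T_{x_{0,i}}}(h_i)$, with domination by $\|h_i\|$. By the law of large numbers,
$$\frac{h^Tv^0-\|g\|\|v^0\|}{n}\longrightarrow 2t\big(\delta^*-\sqrt{\delta\delta^*}\big)+o(t).$$
Fix $t$ so that the limit is positive. The set $V-\mathbf x_0$ has a point within $C\sqrt{pn}$ of $v^0$, and this point works for small $p$.

We pass to $\mathbf A$ by exchanging pairs of rows, as in [1]. For fixed $\eta>0$, let
$$\mathcal F(\mathbf A)=\min_{v\in V-\mathbf x_0}\tfrac12\big(\|\mathbf Av\|^2+\eta\|v\|^2\big).$$
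Since $\mathcal F(\mathbf B)/n$ is bounded in $L^2$, we have shown that $\mathbb E\mathcal F(\mathbf B)\le C\eta n+o(n)$. As $\eta$ is arbitrary, it suffices to show that each of the $m$ exchanges alters $\mathbb E\mathcal F$ by $o(1)$, uniformly.

Let $E$ be the $2\times2n$ block being exchanged, and condition on $\mathbf x_0$ and the other rows. Let $G$ be the objective without $E$, with minimizer $v_*$. By the minimax theorem, adding $E$ raises the minimum by
$$\Delta=\max_{\lambda\in\mathbb R^2}\ \lambda^TEv_*-\tfrac12\|\lambda\|^2-\ell(E^T\lambda),$$
where $\ell(a)=\max_v\,[a^T(v_*-v)-G(v)+G(v_*)]$. We have $\ell\ge0=\ell(0)$, and strong convexity gives $\|\nabla\ell(a)\|\le\|a\|/\eta$.

In both ensembles, $E^T\lambda\sim\mathcal N(0,\|\lambda\|^2I/2n)$. So $\bar\ell(\lambda)=\mathbb E\,\ell(E^T\lambda)$ is the same for both, and the Poincaré inequality gives $\operatorname{Var}\ell(E^T\lambda)\le\|\lambda\|^4/(2n\eta^2)$. By the gradient bound and a finite net, $\ell(E^T\lambda)-\bar\ell(\lambda)\to0$ in probability, uniformly on bounded sets.

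Define $\bar\Delta$ like $\Delta$, with $\bar\ell(\lambda)$ in place of $\ell(E^T\lambda)$. Both maxima are attained in $\|\lambda\|\le2\|Ev_*\|$, and both lie in $[0,\|Ev_*\|^2/2]$. Since $Ev_*$ is Gaussian with bounded variance, $\mathbb E|\Delta-\bar\Delta|=o(1)$ uniformly. Finally, $\bar\Delta$ depends only on $Ev_*$, which has the same law in both ensembles. ∎

Fix such a $p$, small enough that $a$ is the unique nearest symbol to $(1-2p)a$ for every $a\in\mathcal D$. A small $\epsilon>0$ will be chosen later. Only constants written $C_\epsilon$ may depend on it.

Let $P$ be the projection onto $\ker\mathbf A$, and let $Q=I-P$. We next find a nearly consistent point while revealing very little of $P$. The conditioning is in the spirit of [19].

**Lemma 4.3.** *There is a $\sigma$-field $\mathcal T$, generated by $\mathbf x_0$ and functions of $(\mathbf x_0,P)$, that determines a point $\bar{\mathbf x}\in V$, a $P$-invariant complex subspace $U$ of dimension at most $C_\epsilon$, and the restriction $P|_U$. They satisfy:*

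1. *w.h.p. $\|\mathbf A(\bar{\mathbf x}-\mathbf x_0)\|\le6\epsilon\sqrt n$;*
2. *w.h.p. $U$ has an orthonormal basis of vectors $e$ with $\sum_i|e_i|^4\le C_\epsilon/n$;*
3. *given $\mathcal T$, the restriction of $P$ to $U^\perp$ is a uniformly random complex projection of its rank.*

*Proof.* Start with $U_0=\{0\}$. At step $t$, let $v_t$ be the point of least norm in
$$V_t=\{v\in V-\mathbf x_0:\ \|Q\Pi_{U_t}v\|\le\epsilon\sqrt n\},$$
where $\Pi_{U_t}$ projects onto $U_t$. If $V_t$ is empty, use $V-\mathbf x_0$ instead. If the component of $v_t$ orthogonal to $U_t$ has norm at most $\epsilon\sqrt n$, set $U_{t+1}=U_t$. Otherwise, let $e$ be that component normalized, reveal $Pe$, and set $U_{t+1}=U_t+\operatorname{span}_{\mathbb C}(e,Pe)$. Run $\lceil C/\epsilon^2\rceil$ steps, and let $\mathcal T$ record $\mathbf x_0$ and the revealed vectors.

Each $U_t$ is $P$-invariant, so the convex sets $V_t$ decrease. By Lemma 4.2, they are all nonempty w.h.p. In that case
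$$\|v_{t+1}\|^2\ge\|v_t\|^2+\|v_{t+1}-v_t\|^2 .$$
Since $\|v_t\|^2\le Cn$, there is a first $t$ with $\|v_{t+1}-v_t\|\le\epsilon\sqrt n$. Put $\bar{\mathbf x}=\mathbf x_0+v_t$, using $t=0$ if there is no such step.

If nothing was revealed at step $t$, then $\|Qv_t\|\le2\epsilon\sqrt n$ directly. Otherwise $Qv_t=Q\Pi_{U_{t+1}}v_t$, and comparison with $v_{t+1}$ gives the same bound. This proves part 1.

By unitary invariance, each revealed vector adds to $e$ one further unit vector $e'$, uniform on the sphere orthogonal to $U_t+\mathbb Ce$. It leaves $P$ uniform on $U_{t+1}^\perp$. This proves part 3.

Part 2 follows by induction. The vector $v_t$ has bounded entries, its projection onto $U_t$ has $\ell^4$ norm at most $C_\epsilon n^{1/4}$, and $e$ is their difference divided by at least $\epsilon\sqrt n$. The vector $e'$ is obtained in the same way from a standard Gaussian vector, whose $\ell^4$ norm is $O(n^{1/4})$ w.h.p. ∎

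The remaining residual is removed by Kashin's theorem [20], in the following form.

**Lemma 4.4.** *W.h.p. every $\mathbf r\in\mathbb C^m$ equals $\mathbf A\gamma$ for some $\gamma$ with $\max_i|\gamma_i|\le C\|\mathbf r\|/\sqrt n$.*

*Proof.* By duality, it suffices to find $t>0$ with $\sum_i|(\mathbf A^*u)_i|\ge t\sqrt n$ for all unit vectors $u$. For fixed $u$, a volume bound shows that this sum is below $2t\sqrt n$ with probability at most $(Ct)^{2n}$. Take a union bound over a $t/3$-net of size $(9/t)^{2m}$, and use $\|\mathbf A\|\le3$. Since $\delta<1$, a small $t$ works. ∎

### 4.3. A covariance in the null space

**Lemma 4.5.** *W.h.p. the map $\mathcal K(D)=\operatorname{diag}(PDP)$ is invertible on symmetric block-diagonal matrices, and $\|D\|\le C\|\mathcal K(D)\|$ for all such $D$.*

*Proof.* We first show that $\|PDP\|_F\ge c\|D\|_F$. Let $r=n-m$. Realize the range of $P$ as the range of an $n\times r$ matrix $G$ with i.i.d. $\mathcal N_{\mathbb C}(0,1/n)$ entries and rows $g_i^*$. W.h.p. $\|G\|\le3$ and $\min_i\|g_i\|\ge c$.

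Write the quadratic form of $D$ as $\sum_i d_i|x_i|^2+\operatorname{Re}(\overline{d'_i}\,x_i^2)$. Then $\|D\|_F^2=2\sum(d_i^2+|d_i'|^2)$, and
$$81\|PDP\|_F^2\ge\|G^TDG\|_F^2=2\Big\|\sum d_ig_ig_i^*\Big\|_F^2+2\Big\|\sum d_i'g_ig_i^T\Big\|_F^2 .$$
With $u_i=g_i/\|g_i\|$, the two normalized Gram matrices are
$$(|u_i^*u_l|^2)=(1-\tfrac1r)I+\tfrac1r\mathbf 1\mathbf 1^T+E_1,\qquad((u_i^*u_l)^2)=I+E_2 .$$
The matrices $E_1,E_2$ have zero diagonal and entries $h(u_i,u_l)$, where $h(u,u')$ is $|u^*u'|^2-1/r$ or $(u^*u')^2$. In both cases $\mathbb E|h|^4=O(n^{-4})$, and
$$\mathbb E_{u'}[h(u,u')h(u',u'')]=\frac{\beta}{r(r+1)}\,h(u,u''),\qquad\beta\in\{1,2\}.$$
So a closed walk of length four contributes $O(n^{-6})$ to $\mathbb E\operatorname{tr}E_j^4$ if its vertices are distinct, and $O(n^{-4})$ otherwise. Hence $\mathbb E\operatorname{tr}E_j^4=O(1/n)$. Both Gram matrices are therefore at least $I/2$ w.h.p., which proves the claim.

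Since $\langle D,\mathcal K(D)\rangle=\|PDP\|_F^2$, the map $\mathcal K$ is invertible and $\|D\|_F\le C\sqrt n\|\mathcal K(D)\|$.

The off-diagonal part of each row of $P$ has norm at most one and a uniformly random direction. Thus, w.h.p., every $i$ satisfies $\sum_{l\ne i}|P_{il}|^4\le C/n$. Also, w.h.p. every $P_{ii}\ge(1-\delta)/2$. The formula $\mathcal K(D)_{ii}=\sum_lP_{il}D_{ll}P_{li}$ and Cauchy–Schwarz now give
$$P_{ii}^2\|D_{ii}\|\le\|\mathcal K(D)\|+Cn^{-1/2}\|D\|_F\le C\|\mathcal K(D)\|.\qquad∎$$

**Lemma 4.6.** *Let $\bar\Lambda$ be a $\mathcal T$-measurable symmetric block-diagonal matrix with $\|\bar\Lambda\|\le C$. There are symmetric matrices $\Gamma_1,\Gamma_2$ such that:*

1. *given $\mathcal T$, the matrix $\Gamma_1$ is a $C/\sqrt n$-subgaussian function of $P$, and $\|\Gamma_1\|\le C$;*
2. *$\Gamma_2$ is $\mathcal T$-measurable, with entries bounded by $C_\epsilon/n$;*
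3. *w.h.p., for every symmetric block-diagonal $\Lambda$ there is a symmetric $\Gamma_3$ with $\operatorname{diag}\Gamma_3=0$ and*
$$\mathbf A\big(\Lambda+\operatorname{off}(\Gamma_1+\Gamma_2)+\Gamma_3\big)=0,\qquad\|\Gamma_3\|\le C(\epsilon+\|\Lambda-\bar\Lambda\|). \tag{13}$$

*Proof.* Let $\kappa=1-\delta$, and set
$$\bar D=\kappa^{-2}\Big(\bar\Lambda-(1-\kappa)\frac{\operatorname{tr}\bar\Lambda}{2n}I\Big),\qquad\text{so that}\qquad\kappa^2\bar D+\kappa(1-\kappa)\frac{\operatorname{tr}\bar D}{2n}I=\bar\Lambda .$$
Let $\Gamma_1=P\bar DP-\mathbb E[P\bar DP\mid\mathcal T]$. Given $\mathcal T$, this is a function of a Haar unitary on $U^\perp$, and it is $C$-Lipschitz in the Frobenius norm. A centered 1-Lipschitz function of a Haar unitary of order $n'$ has $\psi_2$ norm at most $C/\sqrt{n'}$ [21]. This proves part 1.

Let $\Pi=I-\Pi_U$ and $P'=P\Pi$. Conditionally on $\mathcal T$, we have $\mathbb EP'=(\kappa+o(1))\Pi$. By unitary invariance, $\mathbb E[P'\otimes P']$ is a combination of the identity and the swap on the complex tensor square of $U^\perp$. Taking traces shows that the coefficients are $\kappa^2+o(1)$ and $(\kappa(1-\kappa)+o(1))/n$. Therefore, in operator norm,
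$$\mathbb E[P'\bar DP'\mid\mathcal T]=\kappa^2\Pi\bar D\Pi+\kappa(1-\kappa)\frac{\operatorname{tr}\bar D}{2n}\Pi+o(1).$$
It follows that $\mathbb E[P\bar DP\mid\mathcal T]=\bar\Lambda+L+o(1)$. Here $L$ is a combination, with bounded coefficients, of at most $C_\epsilon$ matrices $aa'^T$. Each of $a,a'$ has the form $e$ or $\bar De$, with $e$ in a real orthonormal basis of $U$.

By Lemma 4.3(2), deleting the entries of these vectors that exceed $t/\sqrt n$ in absolute value changes them by at most $C_\epsilon/t$ in norm. For large $t$, this turns $L$ into a symmetric $\Gamma_2$ as in part 2, with $\|L-\Gamma_2\|\le\epsilon$. If Lemma 4.3(2) fails, set $\Gamma_2=0$.

We now have $\|P\bar DP-\bar\Lambda-\Gamma_1-\Gamma_2\|\le2\epsilon$ w.h.p. By parts 1 and 2, $\|\operatorname{diag}(\Gamma_1+\Gamma_2)\|=o(1)$ w.h.p., so $\|\mathcal K(\bar D)-\bar\Lambda\|\le3\epsilon$. Let $D=\mathcal K^{-1}(\Lambda)$. Lemma 4.5 gives $\|D-\bar D\|\le C(\epsilon+\|\Lambda-\bar\Lambda\|)$. Take $\Gamma_3=\operatorname{off}(PDP-\Gamma_1-\Gamma_2)$. The matrix multiplying $\mathbf A$ in (13) is then $PDP$, and $\mathbf AP=0$. ∎

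### 4.4. Proof of Theorem 3.1

**Step 1: the marginals.** For $\xi\in\mathbb R^2$, let $\psi(\xi)=\arg\max_{a\in\mathcal D}\langle a,\xi\rangle$. Almost everywhere, $\psi(\omega\xi)=\omega\psi(\xi)$. For standard Gaussian $\xi$, the law $\lambda$ of $\psi(\xi)$ therefore has mean zero.

The matrix $H=\mathbb E[\psi(\xi)\xi^T]$ is invertible. Indeed, for $t\ne0$, the function $\langle t,\psi\rangle$ is nondecreasing along every line in direction $t$. It is nonconstant on each such line because $\mathcal D$ is not collinear. Hence $t^THt>0$.

The uniform law on $\mathcal D$ has mean zero and an invertible covariance $\Sigma_0$. For small $t\in\mathbb R^2$, define
$$\pi_t(a)=\frac{1+a^T\Sigma_0^{-1}t}{|\mathcal D|}\ \ge\frac1{2|\mathcal D|}.$$
This law has mean $t$. The mass it gives to each orbit of $\omega$ does not depend on $t$, since every orbit sums to zero.

Let $\sigma\le\epsilon$. By Lemmas 4.3 and 4.4, w.h.p. there is $\gamma$ with
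$$\mathbf A(\bar{\mathbf x}+\gamma)=\mathbf y,\qquad\max_i|\gamma_i|\le C\epsilon .$$
If there is none, set $\gamma=0$. For small $\epsilon$, the first $\lfloor pn\rfloor$ entries of $\bar{\mathbf x}+\gamma$ round to the wrong symbols $a_i$.

Choose $\mathcal T$-measurable laws $\zeta_i$ on $\mathcal D$ with means $\bar x_i/(1-2p)$, and put
$$\nu_i=p\lambda+p\,\pi_{\gamma_i/p}+(1-2p)\zeta_i .$$
The product law $\nu=\bigotimes\nu_i$ has mean $\bar{\mathbf x}+\gamma$. Let $\Lambda$ be its covariance, and let $\bar\Lambda$ be the covariance obtained with $\gamma=0$. Then $\bar\Lambda$ is $\mathcal T$-measurable and $\|\Lambda-\bar\Lambda\|\le C\epsilon$. Lemma 4.6 supplies $\Gamma_1,\Gamma_2,\Gamma_3$, with $\|\Gamma_3\|\le C\epsilon$ w.h.p.

We sample $\mathbf x\sim\nu$ as follows. Put each index into a set $J$ independently with probability $p$, and draw $\xi\sim\mathcal N(0,I_{2n})$. For $i\in J$, set $x_i=\psi(\xi_i)$. For $i\notin J$, draw $x_i$ independently from $(\nu_i-p\lambda)/(1-p)$.

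**Step 2: a probability measure that produces $\Gamma_3$.** We invert Gaussian rounding, as in [22]. Suppose $\xi$ is drawn instead from $\mathcal N(0,I+\Theta')$, where $\operatorname{diag}\Theta'=0$. The marginals $\nu_i$ do not change. For $i\neq l$, the covariance of $x_i$ and $x_l$ is a fixed function of $\Theta'_{il}$, smooth near zero and equal to
$$p^2H\Theta'_{il}H^T+O(\|\Theta'_{il}\|^2).$$
By the inverse function theorem, it equals $2(\Gamma_3)_{il}$ for some
$$\Theta'_{il}=2p^{-2}H^{-1}(\Gamma_3)_{il}H^{-T}+O(\|(\Gamma_3)_{il}\|^2).$$
Since $\sum_l\|(\Gamma_3)_{il}\|^2\le2\|\Gamma_3\|^2$, the Schur test gives $\|\Theta'\|\le C\epsilon$. Now fix $\epsilon$ so that this is below one and the requirements of Step 1 hold. We obtain a probability measure $\mu_0$ with marginals $\nu_i$ and covariance $\Lambda+2\Gamma_3$.

**Step 3: a random rotation.** Let $\Omega$ be diagonal, with independent entries $s_i$ uniform on the powers of $\omega$. The instance $(\mathbf A\Omega^{-1},\Omega\mathbf x_0,\mathbf z)$ has the same law as $(\mathbf A,\mathbf x_0,\mathbf z)$. It therefore suffices to find, w.h.p., a measure $\mu$ that satisfies (5) and whose image under $\Omega$ is feasible.

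Let $X_r$ be the span of the constant function and the coordinates of $\phi_r$. By separation from the polytope $\operatorname{Conv}\phi_r(\mathcal D^n)\subseteq\mathbf S_r$, the image is feasible if
$$\mu(f\circ\Omega)\ge0\quad\text{for all }r\text{ and all nonnegative }f\in X_r. \tag{14}$$

Return to the sampling of Step 1, and let $\tau=(J,(s_ix_i)_{i\notin J})$. This plays the role of the random restrictions in [7]. Given $(\mathbf A,\mathbf x_0,\mathbf z)$, the law of $s_ix_i$ for $i\notin J$ depends only on the orbit masses of $\nu_i$. These are $\mathcal T$-measurable, because they do not involve $\gamma$. Consequently, given $(\mathcal T,\tau)$:

- $P$ has the same law as it has given $\mathcal T$ alone;
- the entries $(s_i)_{i\in J}$ are independent and uniform, and are independent of $P$.

For fixed $\tau$, the value $f(\Omega\mathbf x)$ is a function of the standard Gaussian vector $\tilde\xi=(s_i\xi_i)_{i\in J}$. This function depends only on $f$ and $\tau$. Lemma 4.1 thus gives an event $\mathcal G_\tau$ for $\tilde\xi$ and sets $K_{r,\tau}$, all determined by $\tau$.

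**Step 4: the constraints do not detect $\Gamma_1+\Gamma_2$.** For $j=1,2$, let $\Theta_j$ have zero diagonal blocks and off-diagonal blocks $2p^{-2}H^{-1}(\Gamma_j)_{il}H^{-T}$. Let $\tilde\Theta_j$ be the restriction of $\Omega\Theta_j\Omega^T$ to $J$, and put
$$h=\sum_{i<l,\ i,l\in J}\xi_i^T(\Theta_1+\Theta_2)_{il}\,\xi_l=\tfrac12\,\tilde\xi^T(\tilde\Theta_1+\tilde\Theta_2)\tilde\xi .$$

Given $\mathcal T$, $\tau$ and $(s_i)_{i\in J}$, the matrix $\tilde\Theta_1$ is $C/\sqrt n$-subgaussian. By (F3), outside probability $n^{-13}/R$,
$$\sup_{B\in K_{r,\tau}}|\langle\tilde\Theta_1,B\rangle|\le\frac{Ck(b^{1/4}+\sqrt k)}{\sqrt n}. \tag{15}$$

Given $(\mathcal T,\tau)$, the block $(i,l)$ of $\tilde\Theta_2$ depends only on $(s_i,s_l)$. It has mean zero in each of these variables and norm at most $C_\epsilon/n$. Distinct pairs $\{i,l\}$ are therefore uncorrelated, and $\mathbb E\langle\tilde\Theta_2,B\rangle^2\le C_\epsilon\|B\|_F^2/n^2$ for all $B$. So the projection of $\tilde\Theta_2$ onto the span of $K_{r,\tau}$ has $L^2$ norm at most $C_\epsilon\sqrt b/n$. Apply (F1) with $q=Ck$ and use the radius bound of Lemma 4.1. Outside probability $n^{-13}/R$,
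$$\sup_{B\in K_{r,\tau}}|\langle\tilde\Theta_2,B\rangle|\le\frac{C_\epsilon k^2\sqrt b}{n}. \tag{16}$$

If the constant in (4) is small enough, both right-hand sides are at most $1/2$. Call $\tau$ *good* if (15) and (16) hold for all $r$. By a union bound and Markov's inequality, w.h.p. $(\mathbf A,\mathbf x_0,\mathbf z,\Omega)$ is such that $\tau$ is good with conditional probability at least $1-n^{-12}$.

Fix such an instance. All remaining expectations are over the sampling of Step 1. Let $\mathcal E$ be the event that $\tau$ is good and $\mathcal G_\tau$ occurs. Then $\mathbb P(\mathcal E^c)\le2n^{-12}$. Applying (12) for each good $\tau$ gives
$$|\mathbb E[f(\Omega\mathbf x)\,h1_{\mathcal E}]|\le\tfrac12\,\mathbb Ef(\Omega\mathbf x)\quad\text{for all nonnegative }f\in X_r. \tag{17}$$

**Step 5: exact moments.** Since $\|\Theta_1+\Theta_2\|_F\le C_\epsilon\sqrt n$, (F1) and Hölder's inequality give $\|h1_{\mathcal E^c}\|_{L^2}\le C_\epsilon n^{-5/2}$. Let $q(\mathbf x)$ be the orthogonal projection of $h1_{\mathcal E^c}$ onto the span of all functions of at most two symbols. Every $\nu_i(a)$ is at least $p/(2|\mathcal D|)$, so this span has an orthonormal basis of $O(n^2)$ uniformly bounded functions. Hence $\max|q|\le C_\epsilon n^{-3/2}\le1/2$ for large $n$.

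Define a signed measure on $\mathcal D^n$ by
$$\mu_1(f)=\mathbb E\big[f(\mathbf x)\,(1+h1_{\mathcal E}+q(\mathbf x))\big].$$
By (17), it satisfies (14). On functions of at most two symbols, it agrees with $f\mapsto\mathbb E[f(\mathbf x)(1+h)]$. The vectors $\xi_i1_{\{i\in J\}}$ are centered, and different indices are sampled independently. Thus $\mu_1$ has mass one and marginals $\nu_i$. For $i\ne l$,
$$\mathbb E[h\,x_ix_l^T]=p^2H(\Theta_1+\Theta_2)_{il}H^T=2(\Gamma_1+\Gamma_2)_{il}.$$
So $\mu_1$ has covariance $\Lambda+2\operatorname{off}(\Gamma_1+\Gamma_2)$.

Finally, let $\mu=(\mu_0+\mu_1)/2$. It satisfies (14). Both summands have mean $\bar{\mathbf x}+\gamma$, so
$$\mathbf x_\mu=\bar{\mathbf x}+\gamma,\qquad\Sigma_\mu=\Lambda+\operatorname{off}(\Gamma_1+\Gamma_2)+\Gamma_3 .$$
Step 1 gives $\mathbf A\mathbf x_\mu=\mathbf y$ and $SER(\mu)\ge p/2$, and (13) gives $\mathbf A\Sigma_\mu=0$. ∎

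### 4.5. The remaining statements

*Proof of Proposition 3.2.* A feasible $\mu$ has the first two moments of a probability measure on $\mathcal D^n$, and $\mathcal L(\mu)$ is the mean of $\|\mathbf y-\mathbf A\mathbf x\|^2$ under that measure. For a minimizer, $\mathbf x_\mu$ is thus an average of ML solutions.

If $\sigma=0$, the only ML solution is almost surely $\mathbf x_0$. If $\sigma>0$, w.h.p. every ML solution satisfies
$$\|\mathbf A(\mathbf x-\mathbf x_0)\|\le2\|\mathbf z\|\le4\sigma\sqrt m .$$
A fixed $\mathbf x$ with $\|\mathbf x-\mathbf x_0\|\ge t\sigma\sqrt n$ satisfies this with probability at most $(C/t)^{2m}$. For a large constant $t$, a union bound over $\mathcal D^n$ gives $\|\mathbf x_\mu-\mathbf x_0\|\le t\sigma\sqrt n$ w.h.p. Each symbol error contributes at least a fixed amount to $\|\mathbf x_\mu-\mathbf x_0\|^2$, which proves the claim. ∎

*Proof of Corollary 3.4.* We may assume that $d$ is large. Let $\mathbf x=\operatorname{sign}(\xi)/\sqrt d$ with $\xi\sim\mathcal N(0,I_d)$, and choose a feasible lift $u(\mathbf x)$ of each matrix $\mathbf x\mathbf x^T\in\mathcal S_d$. Apply Lemma 4.1, with $n=d$, to the spaces spanned by the constant function and the coordinates of $L_ru(\mathbf x)$.

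Let $W$ be a standard Gaussian symmetric matrix, and let $W_0$ be $W$ with its diagonal deleted. Put $\theta=c/(k(b^{1/4}+\sqrt k))$ and $h=\frac\theta2\xi^TW_0\xi$. By (F3), w.h.p. $|\langle\theta W_0,B\rangle|\le1$ on every $K_r$. Also, $\|W_0\|_F$ is of order $d$ w.h.p.

The construction of Step 5, with $\mathcal E=\mathcal G$, now has $\max|q|=O(1/d)$. It gives a feasible signed measure $\mu$ with
$$\mu(\mathbf x\mathbf x^T)=\frac1d\Big(I+\frac{2\theta}\pi W_0\Big)\in\mathcal Q .$$
Hence $\sup_{X\in\mathcal Q}\langle W,X-I/d\rangle\ge c\theta d$ w.h.p. This supremum is always nonnegative, and its mean is $w(\mathcal Q)$. ∎
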